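\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcut}{\textsc{MultC}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mypar}[1]{\paragraph{#1.}}

\title{On the Support Graphs of Facets\\ of the Multicut Dominant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be a graph with a set $S\subseteq\binom V2$ of terminal pairs. The multicut dominant $\Mcut(G,S)$ is the dominant of the convex hull of all edge sets whose removal separates each pair in $S$. Its facets are usually classified by their support graphs, and classes supported on paths, stars, trees, and cycles are known. We ask which graphs occur as support graphs at all.

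We show that almost all graphs do, even if every coefficient is required to be one: for a $1-o(1)$ fraction of the graphs on $n$ nodes there are $S$ and $b$ such that $\sum_{e\in E}x_e\geq b$ defines a facet of $\Mcut(G,S)$. Moreover, the same holds for every connected graph of girth at least seven. In contrast, there are arbitrarily large connected graphs of girth four that support no facet for any set of terminal pairs.
\end{abstract}

\section{Introduction}
A \emph{multicut} of a graph $G$ with terminal pairs $S$ is an edge set that meets every $s$-$t$-path with $\{s,t\}\in S$. For non-negative weights, finding a cheapest multicut amounts to linear optimization over the \emph{multicut dominant} $\Mcut(G,S)$. If $|S|=1$, all facets of this polyhedron are given by edge- and path inequalities \cite{SW10}.

Chimani, Juhnke-Kubitzke, and Nover \cite{CJN21} studied $\Mcut(G,S)$ for general $S$. They showed that whether an inequality defines a facet can be decided within its \emph{support graph}, which is formed by the edges with non-zero coefficient \cite[Theorem~3.7]{CJN21}. They then found facets supported on stars and trees, asked whether the support can be $2$-connected, and answered this with facets on cycles. It is natural to reverse this approach and to prescribe the graph:
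\begin{center}
\emph{Which graphs support a facet, for a suitable set of terminal pairs?}
\end{center}
Equivalently, for which $G$ does some $\Mcut(G,S)$ have a bounded facet? We are not aware of earlier work on this question.

\mypar{Our Contribution}
We prove that almost every graph (Theorem~\ref{thm:random}) and every connected graph of girth at least seven (Theorem~\ref{thm:girth}) supports a facet. In both cases all coefficients of the inequality equal one.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:basic} we give graphs of girth three and four that support no facet, and we show how to glue facets at a node. In Section~\ref{sec:frames} we turn blossom inequalities of the matching polytope into a class of facets of the multicut dominant that generalizes the odd cycle facets of \cite{CJN21}. Section~\ref{sec:girth} uses this class to prove the result on girth seven. Section~\ref{sec:random} treats random graphs by a different construction. We do not characterize the exceptional graphs. In particular, for girth five and six we only obtain partial results.

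\mypar{Related Work}
For multiway cuts, where $S$ forms a complete graph, Chopra and Rao \cite{CR91} gave facets supported on trees and on further special graphs. Support graphs have been studied systematically for the dominants of all non-empty cuts \cite{CFP16} and of all $T$-Steiner cuts \cite{CK22}. There, they are sparse and thus rare: Conforti and Kaibel \cite{CK22} show that a facet has at most $|V|+|T|-3$ non-zero coefficients.

We build on several known ideas. It is folklore that partitioning a triangle-free graph into cliques is a matching problem. Making a graph factor-critical by modifying one edge of each even ear goes back to Frank \cite{Fra93}. Ear decompositions whose short ears come last are used in \cite{CSS01}. The last step of Lemma~\ref{lem:ears} is a variant of the arguments of Dirac and Plummer on nodes of degree two in minimally $2$-connected graphs \cite{Dir67,Plu68}. Our gluing operation is in the spirit of Haj\'os' construction, and moving a terminal to a new leaf is a node splitting in the sense of \cite{CJN21}.

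\section{Preliminaries}\label{sec:prelim}
All graphs are finite and simple. The \emph{girth} is the length of a shortest cycle; it is infinite for forests. For $c\in\R^E$ and $F\subseteq E$ we write $c(F)=\sum_{e\in F}c_e$.

A graph is \emph{factor-critical} if deleting any node leaves a graph with a perfect matching. These matchings are its \emph{near-perfect matchings}. An \emph{ear} of a subgraph $H$ is a path with two distinct ends in $H$ and with no other node and no edge in $H$. We use two classical facts.

\begin{prop}[{\cite[Section 5.5]{LP86}, \cite{PE74}}]\label{prop:matching}
\leavevmode
\begin{enumerate}[(i)]
\item A graph obtained from an odd cycle by successively adding ears of odd length is $2$-connected and factor-critical.
\item If $H$ is $2$-connected and factor-critical, $y(E(H))\leq\frac12(|V(H)|-1)$ defines a facet of its matching polytope. That is, if all near-perfect matchings have the same weight under $c\in\R^{E(H)}$, then all entries of $c$ are equal.
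\end{enumerate}
\end{prop}

\mypar{Rank Inequalities}
Let $G=(V,E)$ and $S\subseteq\binom V2$. Writing $x^\delta$ for the incidence vector of $\delta\subseteq E$, we have
$$\Mcut(G,S)=\mathrm{conv}\{x^\delta:\delta\text{ is a multicut}\}+\R^E_{\geq0}.$$
It is convenient to work with the edges that are not cut. We call $F\subseteq E$ \emph{$S$-free} if no component of $(V,F)$ contains a terminal pair, i.e., if $E\setminus F$ is a multicut. Let $r(G,S)$ be the maximum size of an $S$-free set, and call the $S$-free sets of this size \emph{tight}. The \emph{rank inequality} of $(G,S)$ is
$$\sum_{e\in E}x_e\geq|E|-r(G,S).$$
A graph $G$ with at least one edge is \emph{facet-supporting} if some $\Mcut(G,S)$ has a facet-defining inequality $a^\T x\geq b$ with $a_e>0$ for all $e\in E$. It is \emph{rank-supporting} if this can be chosen to be the rank inequality.

\section{Basic Properties}\label{sec:basic}
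The dominant is full-dimensional, and the face defined by the rank inequality is the convex hull of the vectors $x^{E\setminus F}$ with $F$ tight. This gives the criterion that we use throughout.

\begin{obs}\label{obs:criterion}
The rank inequality defines a facet if and only if every $c\in\R^E$ that gives all tight sets the same weight has equal entries. In this case, if $|E|\geq2$, each edge is contained in some tight set and missed by another.
\end{obs}

For instance, a path is rank-supporting with its ends as the only terminal pair, and so is $K_{1,3}$ with all pairs of leaves. However, being connected does not suffice.

\begin{prop}\label{prop:negative}
The following graphs are not facet-supporting: $K_n$ for $n\geq3$, and $C_4$ with a path of arbitrary length attached at one node.
\end{prop}
\begin{proof}
A facet with only positive coefficients is the convex hull of inclusion-wise minimal multicuts. If such a facet exists, the minimal multicuts thus cannot all satisfy a non-trivial linear equation that omits an edge. In particular, $S$ is non-empty and contains no edge of $G$. This rules out $K_n$.

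For the second graph, let $v,y,z,y'$ be the cycle and let the attached path lead from $v$ to $\rho$. Suppose $\{y,y'\}\in S$. Then each multicut contains $yz$ or $y'z$. If it contains both, it isolates $z$ and at least one of $y,y'$, and hence it is not minimal. So all minimal multicuts satisfy $x_{yz}+x_{y'z}=1$, a contradiction.

Otherwise, each terminal pair can be written as $\{s,t\}$ such that all $\rho$-$t$-paths contain $s$. We argue as for rooted trees, cf.\ \cite{GNS06}. Let $x\geq0$ give each terminal pair distance at least one, and let $d$ denote the distance from $\rho$. Then $d(t)\geq d(s)+1$ for each pair. For uniformly random $\theta\in[0,1)$, the edges $uw$ with $\lfloor d(u)+\theta\rfloor\neq\lfloor d(w)+\theta\rfloor$ form a multicut, which contains each edge $e$ with probability at most $x_e$. Thus $x\in\Mcut(G,S)$, and all facets are supported on paths.
\end{proof}

Next, we show how to assemble rank-supporting graphs from smaller ones.

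\begin{lem}[Gluing]\label{lem:gluing}
Let $G_1$ and $G_2$ have at least one edge each and precisely one common node $v$. Obtain $G_i^+$ from $G_i$ by attaching a new leaf $\ell_i$ via the edge $e_i=v\ell_i$. If $G_1^+$ and $G_2^+$ are rank-supporting, so is $G_1\cup G_2$.
\end{lem}
\begin{proof}
Let $S_i$ be suitable terminal pairs for $G_i^+$, $r_i=r(G_i^+,S_i)$, and $T_i=\{t:\{\ell_i,t\}\in S_i\}$. Let $\cA_i$ consist of the sets $F\subseteq E(G_i)$ that are tight in $G_i^+$, and $\cB_i$ of those for which $F+e_i$ is tight. Both families are non-empty by Observation~\ref{obs:criterion}; in particular, $v\notin T_i$.

Let $S$ consist of the pairs in $S_1\cup S_2$ that avoid $\ell_1,\ell_2$, and of all $\{t_1,t_2\}$ with $t_i\in T_i$. For $F_i\subseteq E(G_i)$, the set $F_1\cup F_2$ is $S$-free if and only if both $F_i$ are $S_i$-free and at least one $F_i+e_i$ is $S_i$-free. Hence the tight sets have $r_1+r_2-1$ edges and correspond to $(\cA_1\times\cB_2)\cup(\cB_1\times\cA_2)$.

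Let $c$ give all of them the same weight. Then $c$ takes a constant value $\alpha_i$ on $\cA_i$ and $\beta_i$ on $\cB_i$, and $\alpha_1-\beta_1=\alpha_2-\beta_2=:\gamma$. If we set $c_{e_i}=\gamma$, all tight sets of $G_i^+$ have weight $\alpha_i$. By Observation~\ref{obs:criterion}, all entries of $c$ equal $\gamma$.
\end{proof}

\section{Frame Inequalities}\label{sec:frames}
If $G$ is triangle-free and $S$ consists of the pairs at distance two, the $S$-free sets are the matchings. By Proposition~\ref{prop:matching}, we get a facet if $G$ is also $2$-connected and factor-critical. To go beyond such graphs, we simulate the matchings of an auxiliary graph.

\begin{defi}[Frames]
A \emph{frame} of $G$ consists of an induced subgraph $H$ and a matching $J$ in $H$. Each edge of $J$ has one end designated as its \emph{head} and the other as its \emph{tail}. We require the following:
\begin{enumerate}[(i)]
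\item The graph $H^J$, obtained from $H$ by subdividing each edge of $J$ once, is $2$-connected and factor-critical.
\item Every neighbor of a node in $Z=V(G)\setminus V(H)$ is a head.
\end{enumerate}
\end{defi}

We call the edges in $E(H)\setminus J$ \emph{plain}. If $u$ is covered by $J$, we denote its partner by $\bar u$ and the node subdividing $u\bar u$ by $m_u$. A \emph{conflict path} is a path in $G$ of one of three types:
\begin{enumerate}[(a)]
\item two plain edges;
\item a plain edge, an edge of $J$, and a plain edge, in this order;
\item two edges, starting at a node of $Z$.
\end{enumerate}

\begin{thm}\label{thm:frame}
Let $(H,J)$ be a frame of $G=(V,E)$ such that each cycle of $G$ has at least four edges outside $J$. Let $S$ consist of the pairs of ends of conflict paths, and let $r=\frac12(|V(H)|+|J|-1)$. Then the \emph{frame inequality} $\sum_{e\in E}x_e\geq|E|-r$ defines a facet of $\Mcut(G,S)$.
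\end{thm}

Since $J$ is a matching, the assumption on cycles holds whenever $G$ has girth at least seven. Note that $r$ is the size of a near-perfect matching $M$ of $H^J$. We let $F(M)\subseteq E$ arise from $M$ by replacing each edge $um_u$ by $u\bar u$.

\begin{lem}\label{lem:frame}
In the setting of Theorem~\ref{thm:frame} the following hold:
\begin{enumerate}[(i)]
\item If $F\subseteq E$ contains no conflict path, then $|F|\leq r$.
\item For each near-perfect matching $M$ of $H^J$, the set $F(M)$ is tight. If $um_u\in M$ and $z\in Z$ is adjacent to $u$, so is $F(M)-u\bar u+uz$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), we map $F$ injectively to a matching of $H^J$. Plain edges are mapped to themselves; they are pairwise disjoint by (a). An edge of $F\cap J$ has an end $u$ that meets no other edge of $F$, by (b) and (c). We map it to $um_u$. An edge $uz\in F$ with $z\in Z$ is the only edge of $F$ at $u$, by (c). We map it to $um_u$ as well. In this case $u\bar u\notin F$ and the tail $\bar u$ has no neighbor in $Z$, so $m_u$ is used only once.

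For (ii), let $F$ be one of the given sets. It has $r$ edges and, since $M$ is a matching, contains no conflict path. Each of its components has at most one edge outside $J$, and each conflict path has at most two. If a component contained both ends of a conflict path, we would get a cycle with at most three edges outside $J$. So $F$ is $S$-free, and it is tight by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
By Lemma~\ref{lem:frame}, the frame inequality is the rank inequality. Let $c$ give all tight sets the same weight. Transfer $c$ to $H^J$ by giving both halves of each $e\in J$ the weight $c_e$. Then all near-perfect matchings have the same weight, so $c$ is constant on $E(H)$ by Proposition~\ref{prop:matching}~(ii). Any other edge has the form $uz$ with $z\in Z$. A perfect matching of $H^J-\bar u$ contains $um_u$, and thus Lemma~\ref{lem:frame}~(ii) yields $c_{uz}=c_{u\bar u}$.
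\end{proof}

For $G=H=C_n$ with odd $n\geq5$ and $J=\emptyset$, we recover the facet $\sum_e x_e\geq\lceil\frac n2\rceil$ of \cite[Theorem~7.1]{CJN21}. More generally, we have:

\begin{cor}\label{cor:hamilton}
Every Hamiltonian graph of girth at least five is rank-supporting.
\end{cor}
\begin{proof}
Take $H=G$. Let $J$ be empty if $|V|$ is odd, and let it consist of one edge of a Hamiltonian cycle otherwise. This is a frame by Proposition~\ref{prop:matching}~(i).
\end{proof}

\section{Inequalities on Graphs of Large Girth}\label{sec:girth}
This section is devoted to our first main result.

\begin{thm}\label{thm:girth}
Every connected graph with at least one edge and girth at least seven is rank-supporting.
\end{thm}

We need three lemmata. The first two provide a frame for each $2$-connected graph of this girth.

\begin{lem}\label{lem:ears}
Let $G=(V,E)$ be $2$-connected with girth at least seven. There are an edge $P_0$ and paths $P_1,\dots,P_k$, $k\geq1$, with the following properties, where $Z$ is the set of nodes lying on none of them:
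\begin{enumerate}[(i)]
\item For $i\geq1$, $P_i$ is an ear of $P_0\cup\dots\cup P_{i-1}$ with at least two inner nodes.
\item No two nodes of $Z$ are adjacent.
\item For $i\geq1$, some inner node of $P_i$ has no neighbor in $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Among all sequences satisfying (i), with $k\geq0$, choose one that minimizes $k+|Z|$ and, subject to this, $|Z|$. By Menger's theorem, an edge within $Z$ would lie on a further ear with at least two inner nodes, and adding this ear would decrease $k+|Z|$. This proves (ii) and $k\geq1$.

No $z\in Z$ is adjacent to two inner nodes $a,a'$ of the same $P_i$. Otherwise, we reroute $P_i$ via $a,z,a'$ and insert its former $a$-$a'$-subpath, which has length at least five, as the next ear. This preserves $k+|Z|$ and decreases $|Z|$.

Let $G'$ consist of $P_0,\dots,P_k$ and two arbitrary edges at each node of $Z$. It is a $2$-connected spanning subgraph with $|V|-1+k+|Z|$ edges. We claim that $G'-e$ is not $2$-connected for any edge $e$ of $G'$. Otherwise, greedily adding ears within $G'-e$ gives a sequence satisfying (i), with parameters $k'$ and $Z'$, such that $Z'$ spans no edge of $G'-e$. As each node of $Z'$ has degree at least two, $G'-e$ has at least $|V|-1+k'+|Z'|$ edges. Hence $k'+|Z'|<k+|Z|$, a contradiction.

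Now assume that (iii) fails for $P=P_i=a_0a_1\dots a_p$, and let $G_0=P_0\cup\dots\cup P_{i-1}$. Distinct inner nodes of $P$ have distinct neighbors in $Z$. We can thus choose $G'$ such that each inner node of $P$ has a neighbor in $Z$ also in $G'$.

For $e\in E(P)$, let $w_e$ be a cut node of $G'-e$. Since $G'-w_e$ is connected, $w_e$ is not an end of $e$ and lies on every cycle of $G'$ through $e$. As $G_0$ is $2$-connected or equals the edge $a_0a_p$, this forces $w_e\in V(P)$. Choose $e=a_ja_{j+1}$ such that the distance from $e$ to $w_e$ along $P$ is minimal. By symmetry, let $w_e=a_l$ with $l\geq j+2$.

Since $G'-a_{j+1}$ is connected, $G'$ contains an ear $Q$ of $G_0\cup P$ that starts with an edge from $a_{j+1}$ to $Z$. The graph $(G_0\cup P)-\{a_{j+1},\dots,a_l\}$ is connected and contains $a_j$. If $Q$ ended in this graph, some cycle through $e$ would avoid $w_e$. So $Q$ ends at a node $a_h$ with $j+2\leq h\leq l$. Together with $a_{j+1}\dots a_h$ it forms a cycle through $f=a_{j+1}a_{j+2}$. Hence $w_f=a_{l'}$ with $j+2<l'\leq l$, which contradicts the choice of $e$.
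\end{proof}

\begin{lem}\label{lem:existence}
Every $2$-connected graph $G$ of girth at least seven has a frame.
\end{lem}
\begin{proof}
Take the sequence from Lemma~\ref{lem:ears} and let $H=P_0\cup\dots\cup P_k$. On each $P_i$, $i\geq1$, choose an edge between two inner nodes, one of which has no neighbor in $Z$, and make this node its tail. These edges form a matching. Select a subset $J$ of them such that, after subdividing $J$, the cycle $P_0\cup P_1$ and the ears $P_2,\dots,P_k$ all have odd length.

As long as some $z\in Z$ has a neighbor $u$ not covered by $J$, move $z$ from $Z$ to $H$, together with $uz$ and one further edge at $z$. Add $uz$ to $J$, with tail $z$. This adds an ear of length three to $H^J$, and the new tail has no neighbor in $Z$ by Lemma~\ref{lem:ears}~(ii). When the process stops, all neighbors of nodes in $Z$ are heads. Finally, add the remaining edges within $V(H)$ as ears of length one, and apply Proposition~\ref{prop:matching}~(i).
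\end{proof}

In order to apply the gluing lemma, we must also be able to attach leaves.

\begin{lem}\label{lem:leaves}
Let $G$ be $2$-connected with girth at least seven, and let $C\subseteq V(G)$. Attach a new leaf to each $v\in C$ via an edge $e_v$. Then the resulting graph is rank-supporting.
\end{lem}
\begin{proof}
Take a frame $(H,J)$ of $G$. For each edge of $J$ whose head is neither in $C$ nor adjacent to $Z$, exchange head and tail. Now attach the leaves at the heads in $C$ and put them into $Z$. This gives a graph $G_0$ with frame $(H,J)$. Let $S_0$ and $r$ be as in Theorem~\ref{thm:frame} for $G_0$, and let $C_0$ be the set of nodes in $C$ that are not heads. If $v\in C_0$ is a tail, then $\bar v$ has a neighbor in $Z$.

For each $v\in C_0$ we use Lemma~\ref{lem:frame}~(ii) to choose a tight set $F_v$ of $(G_0,S_0)$ in which $v$ is isolated, and an edge $f_v=vw$:
\begin{itemize}
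\item If $v\in Z$, let $w$ be any neighbor of $v$, and let $F_v=F(M)$ for a perfect matching $M$ of $H^J-m_w$.
\item If $v\in V(H)$, let $vw$ be any plain edge, and let $F_v=F(M)$ for a perfect matching $M$ of $H^J-v$. If $v$ is a tail, then $\bar vm_v\in M$, and we replace $v\bar v$ in $F_v$ by an edge from $\bar v$ to $Z$.
\end{itemize}
Either $M$ contains a plain edge $wt$, or it contains $wm_w$ and a plain edge $\bar wt$. Accordingly, $Q_v=vwt$ or $Q_v=vw\bar wt$ is a conflict path. The component $K$ of $v$ in $F_v+f_v$ is a tree consisting of $Q_v$ and possibly $t\bar t$ and, if $v\notin Z$, $w\bar w$. It contains no other conflict path.

Let $\cQ_v$ be the set of conflict paths whose ends are connected in $F_v+f_v$. All of them have $v$ as an end, since $F_v$ is $S_0$-free. Any member other than $Q_v$ closes a cycle with $K$. Due to the girth, it must have length three and end at distance four from $v$ in $K$, that is, at $\bar t$. Moreover, it is unique and edge-disjoint from $Q_v$. Hence:
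\begin{equation}\label{eq:paths}
\parbox{0.8\textwidth}{$\cQ_v$ consists of a single path, or of two paths of type (b) that leave $v$ via different plain edges.}
\end{equation}

Extend each conflict path $Q$ to a path $Q^+$ by adding $e_v$ for every $v\in C_0$ with $Q\in\cQ_v$. Let $S$ consist of the pairs of ends of the paths $Q^+$, and let $L=\{e_v:v\in C_0\}$.

We first show that each $S$-free set $F$ has at most $r+|L|$ edges. Let $X=\{v\in C_0:e_v\notin F\}$. Every conflict path in $F$ belongs to $\cQ_v$ for some $v\in X$. By Lemma~\ref{lem:frame}~(i), it suffices to destroy these paths by deleting at most $|X|$ edges from $F\setminus L$. Suppose that $v\in X$ and $F$ contains two paths of $\cQ_v$. By \eqref{eq:paths}, their first edges form a conflict path $R\subseteq F$ of type (a) with middle node $v$. So $R\in\cQ_{v'}$ for some $v'\in X$, and \eqref{eq:paths} gives $\cQ_{v'}=\{R\}$. We delete the two edges of $R$, which destroys all paths in $\cQ_v\cup\cQ_{v'}$, and charge them to $v$ and $v'$. Distinct nodes $v$ yield distinct nodes $v'$. For each remaining $v\in X$, at most one path of $\cQ_v$ lies in $F$, and one deletion suffices.

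By construction, the following sets are $S$-free and have $r+|L|$ edges, so they are tight:
$$F_0\cup L\quad\text{for $F_0$ tight in $(G_0,S_0)$},\qquad (F_v+f_v)\cup(L-e_v)\quad\text{for }v\in C_0.$$
Let $c$ give them all the same weight. By Theorem~\ref{thm:frame}, $c$ is constant on $E(G_0)$. Comparing the second kind of set with $F_v\cup L$ gives $c_{e_v}=c_{f_v}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
We use induction on the number of edges. Suppose that $G$ is the union of two connected graphs $G_1,G_2$ with at least two edges each and precisely one common node. Then $G_1^+$ and $G_2^+$ have fewer edges than $G$, and we apply Lemma~\ref{lem:gluing}.

Suppose there is no such decomposition. If two leaves have a common neighbor, $G$ is a path or $K_{1,3}$. Otherwise, consider the graph obtained by deleting all leaves of $G$. A cut node of this graph would give a decomposition as above. So either it has at most two nodes and $G$ is a path, or it is $2$-connected and Lemma~\ref{lem:leaves} applies.
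\end{proof}

\section{Inequalities on Random Graphs}\label{sec:random}
We now turn to our second main result.

\begin{thm}\label{thm:random}
Let $G$ be chosen uniformly among all graphs on a set $V$ of $n$ nodes. Then $G$ is rank-supporting with probability tending to one as $n\to\infty$.
\end{thm}

Matchings are of no use here: the cliques of $G$ cannot contain terminal pairs, and they provide far more uncut edges. Instead, we prescribe many partitions of all but two nodes into sets that are much larger than the cliques. Exchanging single nodes then allows any edge of $G$ to be the pair that is left over.

Throughout, $n$ is large, all asymptotic terms are uniform, and \emph{whp} means with probability $1-o(1)$. We use the Chernoff--Hoeffding bounds. They also hold for sums of independent hypergeometric variables, as sampling without replacement does not increase exponential moments \cite[Theorem~4]{Hoe63}. We set
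$$k=\lceil\ln^2n\rceil,\quad t=\lfloor(n-2)/k\rfloor,\quad g=\lfloor n^{0.99}/k\rfloor,\quad m=\lceil n^{2/3}\rceil,\quad\kappa=\lfloor k/4\rfloor.$$

\mypar{Layouts}
A \emph{layout} consists of two \emph{spare} nodes $p,q$ and a partition of the other nodes into $t$ numbered \emph{cells} of size $k$ or $k+1$. Among the cells of size $k$, there are $g$ \emph{attached to $p$} and another $g$ \emph{attached to $q$}. Each attached cell contains one distinguished node, its \emph{mark}. We let $B^+=B+s$ if the cell $B$ is attached to $s$, and $B^+=B$ otherwise.

We work with $m$ layouts whose $2m$ spare nodes are distinct. Let $D_\mu$ be the set of pairs contained in some $B^+$ of layout $\mu$. Let $D=\bigcup_\nu D_\nu$ and $D_{-\mu}=\bigcup_{\nu\neq\mu}D_\nu$. The layouts are chosen without regard to $G$.

\begin{lem}\label{lem:layouts}
There is a constant $\ell$ such that, for large $n$, the layouts can be chosen with the following properties:
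\begin{enumerate}
\item[(L1)] For each cell $B$ of a layout $\mu$ and each node $x$, fewer than $400$ nodes $y\in B$ satisfy $xy\in D_{-\mu}$.
\item[(L2)] Each set of $\ell$ nodes whose pairs all lie in $D$ contains $400$ nodes of one cell.
\item[(L3)] For all distinct $u,u',v,v'$ there are at least $n^{0.6}$ layouts $\mu$ in which $u,u'$ are marks of cells attached to $p$, the nodes $v,v'$ are marks of cells attached to $q$, and $up,u'p,vq,v'q\notin D_{-\mu}$.
\item[(L4)] Let $\cA,\cB$ be families of cells such that no layout contributes to both and $|\cA|\leq100|\cB|$. Let $U$ be $\bigcup\cA$ or its complement. If $|U|\geq n/6$, then $\sum_{B\in\cB}|B\cap U|\geq k|\cB|/7$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix the spare nodes and complete the layouts independently and uniformly at random. We show that each property holds whp.

(L1) Each node lies in at most $mk+gk\leq2n^{0.99}$ pairs of $D$. Given the layouts other than $\mu$, the claim fails for fixed $B$ and $x$ with probability at most $\bigl((k+1)\cdot2n^{0.99}/(n-2)\bigr)^{400}=n^{-4+o(1)}$. There are at most $n^3$ choices of $B$ and $x$.

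(L2) If a set $X$ violates the claim, each $B^+$ contains at most $400$ of its nodes. Hence there are $R=\lceil\binom\ell2/400^2\rceil$ distinct cells $B$ with $|B^+\cap X|\geq2$. Each of them contains two nodes of $X$, or contains one and is attached to another. Any $i\leq2R$ distinct requirements that a given node lie in a given cell hold jointly with probability at most $(2k/n)^i$. So a fixed $X$ violates the claim with probability at most
$$\Bigl(\ell^2\,mt\,(2k/n)^2+\ell^2\,g\,(2k/n)\Bigr)^R=O(n^{-R/100}).$$
It suffices to choose $\ell$ so large that $R>100\ell$.

(L3) Call the $2m$ spare nodes \emph{special}. Chernoff bounds show that whp the attached cells of each layout contain at most $m/10$ special nodes. Likewise, whp each node shares its cell with some other special node in at most $n^{0.4}$ layouts, as the expected number is at most $n^{1/3+o(1)}$.

Fix $u,u',v,v'$ and reveal the at most four layouts in which one of them is spare. If these satisfy the first bound, at least $m/2$ other layouts have both spare nodes outside all revealed attached cells. Each of them independently has the required marks with probability at least $((g-1)/n)^4=n^{-0.04-o(1)}$. With probability $1-o(n^{-4})$, at least $n^{0.62}$ of them do. Discard those with a spare node that shares some cell with one of $u,u',v,v'$. By the second bound, these are at most $4kn^{0.4}$. The remaining layouts are as required.

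(L4) Fix the positions of the cells in $\cA$ and $\cB$, let $h=|\cB|\geq1$, and reveal the layouts contributing to $\cA$. If $|U|\geq n/6$, the sum in question is a sum of independent hypergeometric variables, one per layout, with mean at least $(1/6-o(1))kh$. It is less than $kh/7$ with probability $e^{-\Omega(kh)}$. There are $n^{O(h)}$ choices of $\cA$ and $\cB$, and $k\geq\ln^2n$.
\end{proof}

\mypar{The Terminal Pairs}
We fix such layouts and now draw $G=(V,E)$. Let $E[Q]$ be the set of edges within $Q\subseteq V$, and $e(Q)=|E[Q]|$. The number $N$ of pairs inside cells is the same for all layouts. We set
$$\tau=\lfloor N/2\rfloor=(1/4+o(1))kn$$
and call a layout \emph{balanced} if its cells contain precisely $\tau$ edges in total.

Let $B$ be a cell of layout $\mu$ with mark $u$, attached to $s$. We call $B$ \emph{switchable} if $us\notin E\cup D_{-\mu}$ and, among the nodes of $B-u$, precisely $\kappa+2$ are adjacent to both $u$ and $s$, precisely $\kappa$ only to $u$, and precisely $\kappa$ only to $s$. In this case $B'=B-u+s$ satisfies $e(B')=e(B)$.

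The \emph{admissible} sets are the cells $B$ of the balanced layouts and, for the switchable ones among them, the sets $B'$. We define
$$S=\Bigl\{xy\in\tbinom V2\setminus E:\ xy\text{ is contained in no admissible set}\Bigr\}.$$
Note that $us\in S$ for each switchable cell as above.

\begin{lem}\label{lem:typical}
Whp, $G$ has the following properties:
\begin{enumerate}
\item[(G1)] If $|Q|\leq k+1$, then $e(Q)\leq|Q|\,(|Q|/4+o(k))$.
\item[(G2)] Each node has $(1/2+o(1))k$ neighbors in each cell.
\item[(G3)] If $|Q|\leq k$ and $Q$ contains more than $2k^{3/2}$ pairs outside $D$, one of these is a non-edge.
\item[(G4)] Any three nodes have a common neighbor.
\item[(G5)] For all distinct $u,u',v,v'$ there is a balanced layout in which $u,u'$ are marks of switchable cells attached to $p$, and $v,v'$ are marks of switchable cells attached to $q$.
\end{enumerate}
\end{lem}
\begin{proof}
The first four properties follow from union bounds. In (G1), an excess of $|Q|\sqrt{k\ln n}$ has probability at most $n^{-4k}$. In (G2), a deviation of $\sqrt{2k\ln n}$ has probability at most $n^{-4+o(1)}$. A fixed set violates (G3) with probability at most $2^{-2k\ln n}\leq n^{-1.3k}$, and a fixed triple violates (G4) with probability $(7/8)^{n-3}$.

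For (G5), call a pair \emph{shared} if it lies in two of the sets $D_\mu$, and reveal the shared pairs first. By (L1), the cells of each layout contain at most $400n$ shared pairs. Whp, for each layout the number of edges among these differs from half their number by $O(\sqrt{n\ln n})=o(\sqrt N)$. We fix such an outcome.

Fix $u,u',v,v'$ and consider a layout $\mu$ given by (L3). In each of the four cells, the pair of the mark and the spare node is not shared. By (L1), all but at most $800$ other nodes of the cell form no shared pair with these two nodes. Each such node has one of four adjacency patterns to them, independently and uniformly. Switchability prescribes how often each pattern occurs, and each prescribed number is $k/4+O(1)$. By Stirling's formula, all four cells are switchable with probability $\Omega(k^{-6})$.

Given the pairs examined so far, $N-O(n)$ pairs inside the cells of $\mu$ remain. The layout is balanced if the number of edges among them equals a certain integer within $o(\sqrt N)$ of its mean. This has probability $\Omega(N^{-1/2})$. So $\mu$ is as required with probability at least $n^{-1/2-o(1)}$. This event depends only on the non-shared pairs of $D_\mu$, and thus these events are independent for different $\mu$. All of them fail with probability at most $\exp(-n^{0.1-o(1)})=o(n^{-4})$.
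\end{proof}

From now on, $G$ is a fixed graph satisfying (G1)--(G5). We call a node set \emph{large} if it has at least $0.99k$ nodes, and \emph{small} otherwise.

\begin{lem}\label{lem:large}
Each large set $Q$ without a terminal pair is contained in an admissible set.
\end{lem}
\begin{proof}
Let $Q_0\subseteq Q$ have $\lceil0.99k\rceil$ nodes. All its non-edges lie in $D$. By (G3), it contains at most $2k^{3/2}$ pairs outside $D$, so all but $4k^{3/4}$ of its nodes lie in at most $k^{3/4}$ of these pairs. Among such nodes we greedily pick $\ell$ whose pairs all lie in $D$. By (L2), $400$ of them lie in a cell $B$ of some layout $\mu$. All but $O(k^{3/4})$ nodes of $Q_0$ form pairs in $D$ with all of these $400$ nodes, and hence lie in $B^+$ by (L1). Thus $|Q\cap B|\geq0.98k$.

Now let $x\in Q$. By (G2), $x$ has at least $400$ non-neighbors $y\neq x$ in $Q\cap B$, and by (L1) one of them satisfies $xy\notin D_{-\mu}$. Since $xy\notin S$, this pair lies in an admissible set of layout $\mu$, which can only be $B$ or $B'$. So $\mu$ is balanced, and either $Q\subseteq B$, or $B$ is switchable and $Q\subseteq B^+$ contains the spare node. In the latter case $Q$ avoids the mark, and thus $Q\subseteq B'$.
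\end{proof}

The next lemma shows that nothing is gained by mixing different layouts.

\begin{lem}\label{lem:valid}
Each $S$-free set has at most $\tau+1$ edges.
\end{lem}
\begin{proof}
The components of an $S$-free set partition $V$ into parts $Q$ without terminal pairs. We bound $\sum_Qe(Q)$. By Lemma~\ref{lem:large}, each large part lies in $B$ or $B'$ for a cell $B$ of a balanced layout. We say that it \emph{occupies} $B$. It misses at most $0.01k+2\leq k/90$ nodes of $B$, so distinct parts occupy distinct cells. By (G1),
\begin{equation}\label{eq:density}
e(Q)\leq\begin{cases}(0.2475+o(1))\,k|Q|,&\text{if $Q$ is small,}\\(0.25+o(1))\,k|Q|,&\text{if $Q$ is large.}\end{cases}
\end{equation}
Whenever (L4) applies to a family $\cB$ of occupied cells, the parts occupying them contain at least $(\frac17-\frac1{90})k|\cB|\geq k|\cB|/8$ nodes of $U$.

\emph{Case 1: Each layout has fewer than $t/5$ occupied cells.} Assume that there are at least $4t/5$ large parts. By collecting layouts one at a time, we split the occupied cells into families $\cA$ and $\cB$ from different layouts with $t/5\leq|\cA|<2t/5<|\cB|$. The set $U=\bigcup\cA$ has at least $0.98k|\cA|\geq n/6$ nodes, and at most $k|\cA|/90$ of them lie outside the parts occupying $\cA$. This contradicts (L4). Hence there are fewer than $4t/5$ large parts, and at least $n/6$ nodes lie in small parts. Now \eqref{eq:density} yields $\sum_Qe(Q)<\tau$.

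\emph{Case 2: Some layout $\mu$ has at least $t/5$ occupied cells.} Then $\mu$ is balanced. Let $\cA$ be the family of its unoccupied cells and $j=|\cA|$. For each occupied cell $B$ of $\mu$ let $Q_B$ be the occupying part, and let $d=\sum_B(|B|-|Q_B|)$. The part $Q_B$ arises from $B$ or $B'$ by deleting nodes, each of which has at least $0.48k$ neighbors in $Q_B$ by (G2). Again by (G2), each cell has $(0.25+o(1))k^2$ edges. Thus
\begin{equation}\label{eq:main}
\sum_Be(Q_B)\leq\tau-(0.25-o(1))k^2j-0.48kd.
\end{equation}

The other parts cover at most $(k+1)j+d+2$ nodes. Let $h$ of them be large, and let $\cB$ be the family of cells they occupy. The set $U=V\setminus\bigcup\cA$ has at least $n/6$ nodes, and precisely $d+2$ of them lie in no $Q_B$. If $h\geq j/100$, then (L4) gives $kh/8\leq d+2$. So in any case $h\leq j/100+8(d+2)/k$. By \eqref{eq:density}, the number of edges within the other parts is at most
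\begin{align*}
&(0.2475+o(1))\,k\,\bigl((k+1)j+d+2\bigr)+(0.0025+o(1))\,k^2h\\
&\qquad\leq0.248k^2j+0.27k(d+2).
\end{align*}
Adding \eqref{eq:main}, we obtain $\sum_Qe(Q)\leq\tau-0.001k^2j-0.21kd+0.54k$. This is less than $\tau$ unless $j=0$ and $d\leq2$. In that case the other parts cover only $d+2$ nodes, and \eqref{eq:main} gives $\sum_Qe(Q)\leq\tau-0.48kd+\binom{d+2}2\leq\tau+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Consider a balanced layout and an edge $uv$, where $u$ and $v$ are marks of switchable cells $B_u$ and $B_v$ attached to $p$ and $q$, respectively. Such configurations exist by (G5). Replace these two cells by $B_u'$ and $B_v'$ and add the part $\{u,v\}$. This gives a partition of $V$ whose parts contain no terminal pair and $\tau+1$ edges in total. By Lemma~\ref{lem:valid}, these edges form a tight set.

Let $c$ give all tight sets the same weight. Within a fixed balanced layout, write $\Delta(u)=c(E[B_u'])-c(E[B_u])$. Then
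\begin{equation}\label{eq:constant}
c_{uv}+\Delta(u)+\Delta(v)\quad\text{is the same for all such edges $uv$.}
\end{equation}
Together with (G5), this yields $c_{uv}+c_{u'v'}=c_{uv'}+c_{u'v}$ for every $4$-cycle $u,v,u',v'$ of $G$.

For a node $u$ and an edge $xy$ between two of its neighbors, consider the value $\frac12(c_{ux}+c_{uy}-c_{xy})$. By the relation for $4$-cycles, it does not change if $xy$ is replaced by another such edge $xy'$. The neighborhood of $u$ is connected by (G4), so the value only depends on $u$; we call it $\pi_u$. Since each edge lies in a triangle, we get $c_{xy}=\pi_x+\pi_y$ for all $xy\in E$.

Assume that $\pi$ is not constant. Let it attain its maximum at $u$ and its minimum at $u'$, and let $\omega=\pi_u-\pi_{u'}>0$. Take a common neighbor $v$ of $u$ and $u'$, any fourth node $v'$, and the layout given by (G5). By the definition of switchable cells,
$$\Delta(u)=(2\kappa+2)(\pi_p-\pi_u)+\varepsilon(u),$$
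where $\varepsilon(u)$ is the difference of two sums of $\kappa$ values of $\pi$ each. Thus $|\varepsilon(u)|\leq\kappa\omega$, and the same holds for $u'$. By \eqref{eq:constant} we have $\pi_u+\Delta(u)=\pi_{u'}+\Delta(u')$, that is,
$$(2\kappa+1)\,\omega=\varepsilon(u)-\varepsilon(u')\leq2\kappa\omega,$$
a contradiction. So all entries of $c$ are equal. By Observation~\ref{obs:criterion}, the inequality $\sum_{e\in E}x_e\geq|E|-\tau-1$ defines a facet of $\Mcut(G,S)$.
\end{proof}

\section{Conclusion and Open Problems}
Supporting a facet of the multicut dominant is the typical behavior of a graph, and a connected graph with at least one edge can only fail to do so if it has a cycle of length at most six. All facets constructed here are bounded. Hence they are also facets of the multicut polytope, and by \cite[Theorem~3.7]{CJN21} they lift to the multicut dominant of every supergraph with the same terminal pairs.

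By Proposition~\ref{prop:negative} and Theorem~\ref{thm:girth}, the least girth that forces a connected graph to be rank-supporting is five, six, or seven. Corollary~\ref{cor:hamilton} suggests the first value:

\begin{conj}
Every connected graph with at least one edge and girth at least five is rank-supporting.
\end{conj}

Two further questions remain open. Is every facet-supporting graph rank-supporting? Can either property be recognized in polynomial time?

{\footnotesize
\begin{thebibliography}{GNS06}
\bibitem[CFP16]{CFP16} M.~Conforti, S.~Fiorini, and K.~Pashkovich. Cut dominants and forbidden minors. \emph{SIAM J. Discrete Math.}, 30, 2016. arXiv:1502.07714.
\bibitem[CJN21]{CJN21} M.~Chimani, M.~Juhnke-Kubitzke, and A.~Nover. On the dominant of the multicut polytope. arXiv:2112.01095, 2021.
\bibitem[CK22]{CK22} M.~Conforti and V.~Kaibel. Steiner cut dominants. arXiv:2209.14802, 2022.
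\bibitem[CR91]{CR91} S.~Chopra and M.~R.~Rao. On the multiway cut polyhedron. \emph{Networks}, 21:51--89, 1991.
\bibitem[CSS01]{CSS01} J.~Cheriyan, A.~Seb\H{o}, and Z.~Szigeti. Improving on the 1.5-approximation of a smallest 2-edge connected spanning subgraph. \emph{SIAM J. Discrete Math.}, 14:170--180, 2001.
\bibitem[Dir67]{Dir67} G.~A.~Dirac. Minimally 2-connected graphs. \emph{J. Reine Angew. Math.}, 228:204--216, 1967.
\bibitem[Fra93]{Fra93} A.~Frank. Conservative weightings and ear-decompositions of graphs. \emph{Combinatorica}, 13:65--81, 1993.
\bibitem[GNS06]{GNS06} D.~Golovin, V.~Nagarajan, and M.~Singh. Approximating the $k$-multicut problem. In \emph{Proc. SODA}, pages 621--630, 2006.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[LP86]{LP86} L.~Lov\'asz and M.~D.~Plummer. \emph{Matching Theory}. North-Holland, 1986.
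\bibitem[PE74]{PE74} W.~R.~Pulleyblank and J.~Edmonds. Facets of 1-matching polyhedra. In \emph{Hypergraph Seminar}, Lecture Notes in Math.\ 411, pages 214--242. Springer, 1974.
\bibitem[Plu68]{Plu68} M.~D.~Plummer. On minimal blocks. \emph{Trans. Amer. Math. Soc.}, 134:85--94, 1968.
\bibitem[SW10]{SW10} M.~Skutella and A.~Weber. On the dominant of the $s$-$t$-cut polytope: Vertices, facets, and adjacency. \emph{Math. Program.}, 124:441--454, 2010.
\end{thebibliography}}
\end{document}
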